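# A SHORT PROOF OF MIKKOV'S ESTIMATE FOR THE VOLUME OF POLYGONAL PATTERNS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A *pattern* is a finite family of line segments in the unit square which form only T-shaped junctions. This means that the relative interiors of the segments are disjoint and lie inside the square, that no two segments have a common end, and that every end lies on a side of the square or in the interior of another segment. We write $\Omega_n$ for the set of patterns with $n$ segments, and $\Omega=\bigcup_{n\ge0}\Omega_n$.

Straight lines carry the invariant measure $d\ell=d\theta\,d\varrho$, where $(\theta,\varrho)$ are the polar coordinates of the point of the line nearest to the origin. The measure $d\lambda=d\ell_1\cdots d\ell_n$ on patterns comes from the theory of polygonal Markov fields (see [1]). Each pattern is counted once, whatever the numbering of its segments. So if $N(\ell_1,\dots,\ell_n)$ is the number of patterns in $\Omega_n$ with one segment on each line $\ell_i$, then

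$$\lambda(\Omega_n)=\frac1{n!}\int N(\ell_1,\dots,\ell_n)\,d\ell_1\cdots d\ell_n ,\qquad \lambda(\Omega_0)=1. \tag{1}$$

Our subject is the main theorem of Mikkov's article [2] in the collection *Statistical and Probabilistic Models*. It states that, with an absolute constant $C$,

$$\lambda(\Omega_n)<C^n\Big(\frac{\ln\ln n}{\ln n}\Big)^n,\qquad n\ge2. \tag{2}$$

We give a short proof of a slightly stronger inequality.

**Theorem.** *There is an absolute constant $C_0$ such that for all $n\ge2$*

$$\lambda(\Omega_n)\le\Big(\frac{C_0}{\ln n}\Big)^n. \tag{3}$$

Since $(\ln\ln n)^n>11^{-n}$ for every $n\ge 2$, this gives (2) with $C=11C_0$. By scaling it also gives the following.

**Corollary.** *For every $a>0$ the patterns in a square of side $a$ have finite total measure $\sum_{n\ge0} a^n\lambda(\Omega_n)$. In particular, $\lambda(\Omega)<\infty$.*

We know of two earlier proofs. Mikkov [2] separates the patterns of small and of large total length. He estimates the two classes by means of two special systems of coordinates, their Jacobians, and a passage to the limit over thin ribbons.

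Kahn [3], in order to normalize the random T-tessellation of [4], bounds $N$ for every set of $n$ lines. He rebuilds a pattern from partial data by an algorithm which alternately extends and cuts segments, and then shows how to amend the data until the output is correct. His stated theorem gives $(C_\varepsilon/(\ln n)^{1-\varepsilon})^n$ in place of (3), and a more careful maximization in the last step of his proof gives (3) itself. Thus what is new here is the proof. It does not recover Kahn's bound for each individual set of lines.

Our argument needs no division into cases, change of coordinates or reconstruction algorithm. We lay a $K\times K$ grid over the pattern and record the resulting plane graph by a word, its *code*. Section 2 counts the codes. Section 3 bounds the measure belonging to one code and adds up, with $K$ of order $\ln n$. Section 4, which the proof does not use, shows that (3) is sharp apart from the constant.

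Three ideas are borrowed. The coding of a plane graph by a walk round a spanning tree is classical (see [5], [6], [7]). The gain of a factorial from lines which cross a fixed segment in a prescribed order is used in [2]. The principle that data with exponentially many possible values cost nothing is stressed in [3].

## 2. Evaluation of the number of codes

Fix a positive integer $K$ with $K^2\le n$, and divide the square into $K^2$ equal square *cells*. The $2(K+1)$ unit segments which form this grid, the sides of the square included, will be called *bars*. Their intersection points will be called *nodes*.

We consider only *generic* tuples $(\ell_1,\dots,\ell_n)$: no $\ell_i$ is vertical, and among the $\ell_i$ and the lines of the bars no three have a common point. The other tuples form a null set in (1).

Draw a pattern together with the grid. We obtain a plane graph $H$ whose vertices are the nodes, the ends of the segments, and the points where segments meet bars. All degrees are at most 4. The graph is connected, because the left end of a segment lies either on a bar or inside a segment which reaches further to the left.

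Every edge has two halves, one at each of its vertices. We give each half-edge one of six marks:

- a half-edge of a bar is marked by the direction in which it leaves its vertex: *up*, *down*, *left* or *right*;
- a half-edge of a segment is marked *end* if the segment ends at that vertex, and *through* otherwise.

Choose a spanning tree of $H$. Starting at the lower left corner $O$ of the square, walk once clockwise round the tree. Each half-edge is met once: a half-edge of the tree when we leave its vertex along it, and any other half-edge when we step across it. For each half-edge write down its mark and a bracket. The bracket is round for an edge of the tree and square for any other edge. It is opening for the half met first and closing for the half met second. The resulting word $w$, in an alphabet of $6\cdot4=24$ letters, is the *code* of the pattern.

The code determines the marked graph $H$, the vertex $O$, and the cyclic order of the half-edges at every vertex. Indeed, the round brackets describe the plane tree, and the positions of the square brackets show where the other half-edges are attached. The edges outside the tree are non-crossing chords of the disc obtained by cutting the sphere along the tree. Their halves are therefore paired exactly as the square brackets are.

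At most one segment passes through any vertex. Hence joining the two *through* half-edges wherever they occur assembles the edges of the pattern into segments. Number these segments $s_1,\dots,s_n$ in the order of their first appearance in $w$. The following data now depend on $w$ alone.

a) *For each bar, the numbers of the segments which meet it, and their order along it.* Following the direction marks from $O$, we identify every node and every bar, and read off the vertices on each bar in order.

b) *For each end of each $s_i$, the segment or the side of the square on which it lies.* If the end is on a side, this is shown by a). Otherwise it lies on the segment which owns the *through* half-edges at that vertex.

c) *For each $i$, a cell $Q_i$ which meets $s_i$.* Start in the middle of an edge of $s_i$ and follow a path in $H$ until it first reaches a bar, at a vertex $v$. Until then the path stays in one cell. By genericity $v$ lies strictly between two consecutive nodes, which are known from a). The cyclic order at $v$ shows from which side the path arrives, and this identifies the cell.

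Let $m=m(w)$ be the largest number of segments which meet one bar. The number of vertices of $H$ is at most

$$(K+1)^2+2n+2(K+1)m\le 6(n+Km),$$

so $w$ has at most $24(n+Km)$ letters. Padding shorter words with blanks, and putting $A=25^{24}$, we obtain

$$\#\{\text{codes } w:\ m(w)=m\}\le A^{\,n+Km}. \tag{4}$$

## 3. Evaluation of the measure of $\Omega_n$

The lines which meet a segment of length $u$ have measure $\int_0^\pi u|\cos\theta|\,d\theta=2u$. So the lines which meet a bar have measure $2$. The lines which meet a cell have measure $4/K$, since almost every one of them meets exactly two of its four sides.

For each code $w$ choose a bar which is met by $m=m(w)$ segments, say by $s_{i_1},\dots,s_{i_m}$ in this order. Let $S_w$ be the set of all tuples $(\ell_1,\dots,\ell_n)$ such that $\ell_{i_1},\dots,\ell_{i_m}$ cut this bar in this order, and every other $\ell_i$ meets the cell $Q_i$. By symmetry the $m!$ possible orders along the bar have equal measure. Hence the measure of $S_w$ is

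$$|S_w|=\frac{2^m}{m!}\Big(\frac4K\Big)^{n-m}\le\Big(\frac4K\Big)^n\frac{K^m}{m!}. \tag{5}$$

Fix a generic tuple $(\ell_1,\dots,\ell_n)$. To each pattern on these lines assign its code $w$ and the permutation $\sigma$ for which $s_i\subset\ell_{\sigma(i)}$. The pair $(w,\sigma)$ determines the pattern, since by b) each end of each segment is the intersection point of two known lines. By a) and c), the tuple $(\ell_{\sigma(1)},\dots,\ell_{\sigma(n)})$ belongs to $S_w$. Therefore

$$N(\ell_1,\dots,\ell_n)\le\sum_w\sum_\sigma \mathbf 1_{S_w}(\ell_{\sigma(1)},\dots,\ell_{\sigma(n)}).$$

Insert this in (1). The sum over $\sigma$ cancels the factor $1/n!$, and (4) and (5) give

$$\lambda(\Omega_n)\le\sum_w|S_w|\le\Big(\frac{4A}K\Big)^n\sum_{m=0}^\infty\frac{(KA^K)^m}{m!}\le\Big(\frac{4A}K\Big)^n\exp\big((2A)^K\big). \tag{6}$$

Now let $n\ge2$, and take for $K$ the least positive integer with $(2A)^K\ge n$. This choice is allowed, because $K^2\le4^{K-1}\le(2A)^{K-1}<n$. Moreover $(2A)^K<2An$ and $K\ge\ln n/\ln(2A)$. Thus (6) becomes

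$$\lambda(\Omega_n)\le\Big(\frac{4A\,e^{2A}\ln(2A)}{\ln n}\Big)^n,$$

which is (3). ∎

## 4. Evaluation of the measure of $\Omega_n$ from below

We show that $\lambda(\Omega_n)\ge(c/\ln n)^n$ for an absolute constant $c>0$ and all large $n$. The patterns used are perturbations of the rectangular example in [3, Section 5].

In a $u\times h$ rectangle, the lines which cross two opposite sides of length $u$ have measure

$$\int_{-\pi/2}^{\pi/2}\big(u\cos\varphi-h|\sin\varphi|\big)_+\,d\varphi=2\big(\sqrt{u^2+h^2}-h\big)\ge\frac{u^2}{u+h}. \tag{7}$$

Put $t=\lceil\ln n\rceil$ and $r=\lceil n/t\rceil$, and let $n$ be so large that $r\ge2t$.

For $j=1,\dots,r$ take a line which crosses both vertical sides of $[0,1]\times[\frac{j-1}r,\frac jr]$. Let $g_j$ be its chord in the square, and let $g_0$ be the lower side of the square. By (7), each of these lines ranges over a set of measure at least $1/(2r^2)$.

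Next fix $n-r$ distinct pairs $(j,k)$ with $1\le j\le r$ and $1\le k\le t$. This is possible because $rt\ge n$. For each pair take a line which crosses both horizontal sides of

$$\Big[\frac{k-1}t,\frac kt\Big]\times\Big[\frac{j-2}r,\frac jr\Big].$$

It meets $g_{j-1}$ and $g_j$ within this rectangle, and we keep the piece between them. Since $2/r\le1/t$, formula (7) shows that each of these lines ranges over a set of measure at least $1/(2t)$.

Any two of the pieces lie in different columns or between different pairs of consecutive chords. So for almost every choice of the lines, the pieces and $g_1,\dots,g_r$ form a pattern in $\Omega_n$. Different choices give different patterns, since the position of a segment shows its index $j$ or $(j,k)$. Consequently

$$\lambda(\Omega_n)\ge(2r^2)^{-r}(2t)^{-(n-r)}\ge\Big(\frac c{\ln n}\Big)^n,$$

where the last step uses $r\ln(2r^2)=O(n)$. Together with (3), this shows that $\lambda(\Omega_n)^{1/n}$ has the exact order $1/\ln n$.

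## КОРОТКОЕ ДОКАЗАТЕЛЬСТВО ОЦЕНКИ МИККОВА

**Резюме**

Предлагается короткое доказательство теоремы Миккова о мере мозаик с Т-образными узлами. На мозаику из $n$ отрезков накладывается сетка с шагом порядка $1/\ln n$, и полученный плоский граф кодируется обходом остовного дерева. Суммирование по кодам даёт неравенство $\lambda(\Omega_n)\le(C_0/\ln n)^n$. Показано, что оно неулучшаемо с точностью до значения постоянной $C_0$.
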